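\documentclass[a4paper,12pt]{article}

\usepackage{lmodern,amsmath,amsthm,amssymb,natbib,geometry}
\usepackage[title]{appendix}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{exa}{Example}

\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\operatorname{res}}

\begin{document}

\title{Exactly unbiased $k$-sample tests for the rank of the matrix distance, at the two-sample rate for fixed $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
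The matrix distance of $k$ distributions is the kernel Gram matrix of their deviations from the average. It vanishes when the distributions coincide, and it has rank at most $r$ when they are mixtures of $r+1$ unknown components. Permutation calibrates the first hypothesis exactly but does not apply to the second.
We show that, for fixed $k$ and equal sample sizes, every rank hypothesis reduces to the two-sample problem. From any two-sample test with $n$ observations per sample we construct a kernel, and then a randomized test of rank, with $Cn$ observations per sample. This test rejects with probability exactly $\alpha$ at every null configuration, including those of lower rank, and with probability greater than $\alpha$ at every alternative.
Suppose that the two-sample test detects differences of size $\eps$, in some seminorm, on some convex set of distributions. Then the new test detects all $k$-tuples from that set whose distance from every $r$-dimensional affine space is at least $16k^2\eps$. The constant $C$ is large, but it depends only on $k$ and on the error probabilities.
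A converse holds for bounded models that contain an alternative. In such models, testing rank, with or without exact unbiasedness, is as hard as comparing two samples, up to constant factors in sample size and separation. The same kernel gives simultaneous inference for all contrasts at the two-sample rate.

\smallskip
\noindent\textbf{Keywords}: Kernel selection, $k$-sample test, Matrix distance, Minimax separation, Mixtures, Unbiased test.
\end{abstract}

The comparison of two samples is among the best understood problems of nonparametric statistics. Distance-based statistics, such as the maximum mean discrepancy of \cite{Gretton2012}, can be calibrated exactly by permutation, and \cite{Kim2022} showed that this calibration is compatible with minimax optimal power. The optimal rates are known in many settings. \cite{Chan2014} determined them for distributions on a large finite set, while \cite{Li2024} and \cite{Schrab2023} attained them for smooth densities with suitably tuned kernels.

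With more than two samples, equality is only the first of several questions. Once it is rejected, one asks in how many independent ways the populations differ, and which linear relations hold among them. \cite{Markatou2024} introduced an object that carries this information. Building on the kernel-based quadratic distances of \cite{Lindsay2008}, they defined a $k\times k$ \textit{matrix distance} and pointed out that its null space consists of the linear relations among the centered distributions. They derived tests of the hypothesis that the matrix vanishes, with the two-sample test as a special case, and left the theory of kernel selection open.

The hypothesis that the matrix distance has rank at most $r\ge1$ is of a different kind. The observations are not exchangeable, the relations are unknown, and the null set is singular wherever the rank is below $r$. Tests for the rank of a finite matrix were developed by \cite{Robin2000} and \cite{Kleibergen2006}, and \cite{Chen2019} showed that such tests can lose control of the level at the singular points. \cite{Kasahara2014} and \cite{Kwon2021} used ranks to count the components of nonparametric mixtures, and \cite{Mei2026} tested the dimension of a family of covariance matrices through Gram determinants. \cite{Sturma2024} obtained bootstrap tests of polynomial constraints that remain valid near singularities. These procedures rely on asymptotic approximations or on conservative bounds.

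In this article we ask whether the exactness and the power that are available for two samples extend to every rank. We find that they do, when $k$ is fixed and the sample sizes are equal, by reversing the usual direction of the argument and deriving the $k$-sample theory from the two-sample theory.

We prove three results. First, any two-sample test can be turned into a data-driven kernel of rank at most $k-1$. On a convex model, and up to constant factors, the matrix distance of this kernel sees simultaneously all the contrasts that are large enough for the two-sample test to see one at a time. Second, this kernel leads to a randomized test of rank that is exactly similar and strictly unbiased over all distributions, and that inherits the separation rate of the two-sample test. Neither the unknown relations nor the singularities cost a logarithmic factor. Third, this rate cannot be improved in any bounded convex model that contains an alternative. The seminorm that measures separation is arbitrary and need not be a quadratic distance. As applications we obtain the optimal rates for testing rank in total variation on large finite sets and in $L_2$ over Sobolev balls.

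Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:results} states the results and compares them with earlier work. The algorithms are described in Section~\ref{sec:construction}, and Section~\ref{sec:discussion} discusses their scope. All proofs are collected in the Appendix.

\section{Matrix distances and rank hypotheses}
\label{sec:setting}

Let $\cX$ be a Borel subset of $\R^d$. We observe $k\ge2$ independent i.i.d.\ samples of equal size from distributions $\bF=(F_1,\ldots,F_k)$ on $\cX$. Put $\bar F=k^{-1}\sum_iF_i$ and $\Pi=I-\one\one^\top/k$. The space of \textit{contrasts} is $\cC=\{b\in\R^k:b^\top\one=0\}$, and $b^\top\bF$ denotes the signed measure $\sum_ib_iF_i$. We write $|\cdot|$ for the Euclidean norm.

For a bounded, measurable, non-negative definite kernel $K$, the matrix distance $D_K$ has entries
\begin{equation*}
(D_K)_{ij}=\iint K(x,y)\,d(F_i-\bar F)(x)\,d(F_j-\bar F)(y).
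\end{equation*}
Its eigenvalues are $\lambda_1(D_K)\ge\cdots\ge\lambda_k(D_K)=0$. With $\|\mu\|_K^2=\iint K\,d\mu\,d\mu$, we have $b^\top D_Kb=\|b^\top\bF\|_K^2$ for $b\in\cC$. For $0\le r\le k-2$ consider the hypothesis
\begin{equation*}
H_r:\quad F_1,\ldots,F_k\text{ lie in an affine space of dimension at most }r.
\end{equation*}
Under $H_r$, the rank of $D_K$ is at most $r$ for every $K$. For the normal kernel $\|\cdot\|_K$ is a norm on finite signed measures, and then $H_r$ is equivalent to $\operatorname{rank}(D_K)\le r$. Thus $H_0$ is the usual $k$-sample hypothesis, and $H_r$ holds whenever the $F_i$ are mixtures of the same $r+1$ distributions.

A test is a measurable function of the data with values in $[0,1]$, interpreted as a rejection probability. A \textit{model} is a convex set $\cM$ of distributions together with a finite seminorm $\|\cdot\|$ on its linear span. The departure of $\bF\in\cM^k$ from $H_r$ is measured by the width
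\begin{equation*}
\omega_r(\bF)=\inf_E\ \max_{i\le k}\ \inf_{\mu\in E}\|F_i-\mu\|,
\end{equation*}
where $E$ ranges over the affine subspaces of that span of dimension at most $r$. Let $Q$ be the orthogonal projection onto a subspace of $\cC$ of dimension $k-1-r$. The measures $F_i-(Q\bF)_i=\bar F+((\Pi-Q)\bF)_i$ lie in such an $E$, so
\begin{equation}
\label{eq:width}
\omega_r(\bF)\le\max_{i\le k}\|(Q\bF)_i\|.
\end{equation}
When the seminorm is $\|\cdot\|_K$, principal component analysis gives $\lambda_{r+1}(D_K)/k\le\omega_r(\bF)^2\le\lambda_{r+1}(D_K)$.

\begin{definition}
Let $\psi$ be a two-sample test, let $\pi(P,P')$ be its rejection probability when the samples come from $P$ and $P'$, and let $\Delta\in(0,1)$. We say that $\psi$ has resolution $\eps>0$ on the model $\cM$, with margin $\Delta$, if
\begin{equation*}
\pi(P,P')\ge\pi(P',P')+\Delta\qquad\text{for all }P,P'\in\cM\text{ with }\|P-P'\|\ge\eps.
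\end{equation*}
\end{definition}

A test with level $\alpha$ on $\cM$ and power $1-\beta>\alpha$ at separation $\eps$ has this property with $\Delta=1-\alpha-\beta$. Nothing is required of $\psi$ outside $\cM$.

\begin{exa}[$\mathbf{k=3}$]
The hypothesis $H_1$ states that one of the three distributions is a mixture of the other two, say $F_3=\theta F_1+(1-\theta)F_2$. The contrast $(\theta,1-\theta,-1)$ then belongs to the null space of $D_K$. For known $\theta$ this is a two-sample problem, since the first two samples can be mixed. For unknown $\theta$ one may test all points of a grid. A fine grid requires a correction for multiplicity, whose direct treatment costs a factor $\log n$. A coarse grid requires a test that tolerates small nonzero differences, and this can be almost as hard as estimating the distributions \citep{Valiant2011}. Neither approach gives a constant rejection probability under $H_1$.
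\end{exa}

\section{Learned matrix distance and tests of rank}
\label{sec:results}

Our first result concerns the choice of the kernel.

\begin{theorem}
\label{thm:kernel}
Fix $k\ge2$ and $\Delta,\beta\in(0,1)$. There is an integer $C=C(k,\Delta,\beta)$ with the following property. Let $\psi$ be any two-sample test with $n\ge1$ observations per sample. From $\psi$, auxiliary randomization, and $Cn$ observations of each of the $k$ samples, one can construct a kernel
\begin{equation*}
\hat K(x,y)=f(x)^\top f(y),\qquad f:\cX\to\R^{k-1},\qquad \sup_x\hat K(x,x)\le Cn,
\end{equation*}
such that
\begin{itemize}
\item[(i)] for every $\bF$, with probability at least $1-\beta$, $\sum_i\int\hat K(x,x)\,dF_i(x)\le C$;
\item[(ii)] if $\psi$ has resolution $\eps$ with margin $\Delta$ on a model $\cM$, and $\bF\in\cM^k$, then with probability at least $1-\beta$
\begin{equation}
\label{eq:main}
\|b^\top\bF\|\le8k^2\eps\left\{|b|+\big(n\,b^\top D_{\hat K}\,b\big)^{1/2}\right\}\qquad\text{for all }b\in\cC.
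\end{equation}
\end{itemize}
The construction does not use $\cM$, $\|\cdot\|$ or $\eps$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

By (i), the square root in (\ref{eq:main}) can be estimated from $O(n)$ further observations with an error that is a small multiple of $|b|$, uniformly in $b$. The left side, in contrast, may be a total variation norm that cannot be estimated at this sample size. A first consequence is a procedure of Scheff\'e type for all contrasts.

\begin{corollary}
\label{cor:scheffe}
In the setting of Theorem~\ref{thm:kernel}, and after enlarging $C$, one can construct a set $\hat{\mathcal R}\subseteq\cC$ with two properties. For every $\bF$, with probability at least $1-\beta$, it contains all contrasts with $b^\top\bF=0$. Under the assumptions of (ii), with probability at least $1-\beta$, all its elements satisfy $\|b^\top\bF\|\le16k^2\eps|b|$.
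\end{corollary}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\subsection{Exactly unbiased \textit{k}-sample tests}

We call a test $\phi$ \textit{exactly unbiased} for $H_r$ at level $\alpha$ if
\begin{equation*}
\E_{\bF}\phi=\alpha\ \text{ whenever $H_r$ holds},\qquad \E_{\bF}\phi>\alpha\ \text{ whenever $H_r$ fails}.
\end{equation*}
Here $\bF$ ranges over all $k$-tuples of distributions on $\cX$, with no model assumption.

\begin{theorem}
\label{thm:exact}
Fix $k\ge2$, $0\le r\le k-2$ and $\alpha,\beta,\Delta\in(0,1)$. There is an integer $C=C(k,\alpha,\beta,\Delta)$ such that every two-sample test $\psi$ with $n\ge1$ observations per sample determines a $k$-sample test $\phi$, with $Cn$ observations per sample, for which
\begin{itemize}
\item[(i)] $\phi$ is exactly unbiased for $H_r$ at level $\alpha$;
\item[(ii)] for every model $\cM$ and every $\eps$ such that $\psi$ has resolution $\eps$ on $\cM$ with margin $\Delta$,
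\begin{equation*}
\E_{\bF}\phi\ge1-\beta\qquad\text{for all }\bF\in\cM^k\text{ with }\omega_r(\bF)\ge16k^2\eps.
\end{equation*}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

No gap between eigenvalues is assumed. The first $r$ directions of variation may be as weak as the one that violates $H_r$, or larger by any factors. The constant $C$ does not depend on $n$, on the dimension $d$, or on the model.

\subsection{Equivalence with the two-sample problem}

Fix a model and $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\eps_{\rm two}(n)$ be the infimum of the $\eps$ for which some two-sample test, with $n$ observations per sample, has level $\alpha$ on $\cM$ and power at least $1-\beta$ at all $P,P'\in\cM$ with $\|P-P'\|\ge\eps$. Define $\eps_r(n)$ in the same way for testing $H_r$ against $\omega_r(\bF)\ge\eps$ within $\cM^k$. Let $\eps_r^{\rm u}(n)\ge\eps_r(n)$ be the corresponding quantity for exactly unbiased tests.

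\begin{theorem}
\label{thm:minimax}
There is an integer $C=C(k,\alpha,\beta)$ such that, for every model, every $0\le r\le k-2$ and every $n$,
\begin{equation*}
\eps_r^{\rm u}(Cn)\le16k^2\,\eps_{\rm two}(n).
\end{equation*}
If $\cM$ has finite diameter $\Lambda$ and some $\bG\in\cM^k$ has $\omega_r(\bG)=\kappa>0$, then also
\begin{equation*}
\eps_{\rm two}(Cn)\le2^{r+2}(\Lambda/\kappa)\,\eps_r(n).
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

Known two-sample rates therefore transfer to every rank.

\begin{corollary}
\label{cor:rates}
Fix $k$, $r$, $\alpha$ and $\beta$ as above.
\begin{itemize}
\item[(i)] Let $\cM$ consist of all distributions on $m\ge r+2$ points, with the $\ell_1$ norm. For $\eps$ below a constant depending on $k$, the number of observations per sample needed to detect $\omega_r(\bF)\ge\eps$ is of order
\begin{equation*}
\max\{m^{2/3}\eps^{-4/3},\ m^{1/2}\eps^{-2}\},
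\end{equation*}
both for arbitrary tests of level $\alpha$ and for exactly unbiased tests.
\item[(ii)] Let $\cM$ consist of the densities on $\R^d$ that are bounded by $M$ and have Sobolev norm of order $s>0$ at most $R$, with the $L_2$ norm. Then $\eps_r(n)\asymp\eps_r^{\rm u}(n)\asymp n^{-2s/(4s+d)}$ as $n\to\infty$.
\item[(iii)] One sequence of exactly unbiased tests, not depending on $s$, $R$ or $M$, has power at least $1-\beta$ at a separation $O\{(\log\log n/n)^{2s/(4s+d)}\}$ in each model of (ii).
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

\begin{exa}[$\mathbf{k=3}$, continued]
Suppose that $F_1,F_2\in\cM$ and $F_3=\theta F_1+(1-\theta)F_2$. The values $\theta'\in[0,1]$ with $(\theta',1-\theta',-1)\in\hat{\mathcal R}$ form a confidence set for $\theta$. With probability at least $1-\beta$, all of them satisfy $|\theta'-\theta|\,\|F_1-F_2\|\le144\sqrt2\,\eps$. On $m$ points and at a fixed accuracy in total variation, $O(m^{2/3})$ observations thus suffice both to test $H_1$ exactly and to locate the weight.
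\end{exa}

\subsection{Related constructions in the literature}

The closest result on rates known to us is that of \cite{Aliakbarpour2019}. They showed that testing whether a distribution on a finite set is a mixture of two others has the sample complexity of the two-sample problem. This corresponds to the case $k=3$, $r=1$ of Corollary~\ref{cor:rates}(i), without exactness.

On the side of exactness, \cite{Lehmann1951} obtained an unbiased two-sample test by reducing the data to coin tosses that are fair under the null hypothesis. We use the same final step. \cite{McCormack2025} characterized the multinomial hypotheses that admit unbiased tests and studied the smallest sample size at which such tests exist. Lemma~\ref{lem:strict} below is a kernel version of that existence result, written with Gram minors of the kind used by \cite{Mei2026}. Existence alone says little about power, and the content of Theorem~\ref{thm:exact} is that exactness is compatible with the two-sample rate.

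Learning a kernel or a witness function on part of the data is an established approach to two-sample testing \citep{Liu2020,Kubler2022}. \cite{Gerber2023} proved that tests based on a learned classifier are minimax optimal, or nearly so, in several specific models. Lemma~\ref{lem:witness} extracts a witness from an arbitrary test. Our selection of witnesses borrows the idea of pivoting from the QR factorization \citep{Businger1965}.

\section{Construction of the tests}
\label{sec:construction}

For a bounded function $w$ on $\cX$, define
\begin{equation*}
v(w)=n\,\Pi\Big(\int w\,dF_1,\ldots,\int w\,dF_k\Big)^{\!\top}\in\cC,\qquad q(w)=n\sum_{j=1}^k\int w^2\,dF_j.
\end{equation*}
Replacing each $F_j$ by the empirical distribution of $Ln$ new observations gives estimates $\hat v(w)$ and $\hat q(w)$, with $\E|\hat v(w)-v(w)|^2\le q(w)/L$. We set
\begin{equation*}
B=8k/\Delta^2,\qquad L_0=768/\Delta^2,\qquad\gamma=1/(8k^2).
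\end{equation*}

\subsection{A witness for one contrast}

A \textit{training set} $\eta$ contains, independently for each $j$, a Poisson$(L_0n)$ number of observations from $F_j$. We regard it as a Poisson process on $\{1,\ldots,k\}\times\cX$. For $b\in\cC$ with $|b|\le1$, put
\begin{equation*}
P_b=\bar F+\frac{b^\top\bF}{2k}=\frac1k\sum_{j=1}^k(1+b_j/2)F_j.
\end{equation*}
Given $u\in[0,1]$, treat the points $(j,x)$ of $\eta$ independently. Relabel the point as $(1,x)$ with probability $(1+ub_j/2)/(kL_0)$, relabel it as $(2,x)$ with probability $1/(kL_0)$, and discard it otherwise. The result $\eta_u$ is a pair of independent Poisson samples with intensities $nP_{ub}$ and $n\bar F$.

For a pair of finite samples, let $\Psi$ be the average of $\psi$ over all pairs of ordered subsamples of size $n$, with $\Psi=0$ if either sample has fewer than $n$ points. Define
\begin{equation*}
w_b(x;\eta)=\frac2\Delta\int_0^1\E\big[\Psi(\eta_u+\delta_{(1,x)})-\Psi(\eta_u)\mid\eta\big]\,du.
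\end{equation*}
The expectation is over the relabelling only, so $w_b$ is computed from the data. It measures the effect on the test of one extra observation at $x$.

\begin{lemma}
\label{lem:witness}
Let $b\in\cC$ and $|b|\le1$. If $\pi(P_b,\bar F)\ge\pi(\bar F,\bar F)+\Delta$, then with probability at least $1/2$ the function $w=w_b(\cdot\,;\eta)$ satisfies $q(w)\le B$ and $b^\top v(w)\ge1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:witness}.
\end{proof}

\subsection{Selection of the kernel}

The vector $v(w_b)$ may have length of order $\sqrt n$, in which case $w_b$ is guaranteed to work only for contrasts very close to $b$. Algorithm~\ref{alg:kernel} deals with this by finding the strongest directions first. At scale $t$ it searches a net whose size is polynomial in $t$ for a signal of size $t$, so the signal outweighs the multiplicity of the search.

The algorithm produces powers of two $t_0\ge t_1\ge\cdots$, orthonormal contrasts $e_1,e_2,\ldots$, and finite sets of contrasts $\cN_0\supseteq\cN_1\supseteq\cdots$. We write $\res_l(v)$ for the distance from $v$ to the span of $e_1,\ldots,e_{l-1}$, so that $\res_1(v)=|v|$, and we use the norms
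\begin{equation*}
\rho_{l,t}(b)=\max\big\{t|b|,\ t_1|b^\top e_1|,\ldots,t_{l-1}|b^\top e_{l-1}|\big\}.
\end{equation*}
All choices from finite sets are made in a fixed order.

\begin{algorithm}[htbp]
\caption{Selection of the kernel, given integers $L_1$ and $L_2$.}\label{alg:kernel}
\begin{algorithmic}[1]
\State Let $t_0\ge\sqrt{nB}$ be a power of two. Let $\cN_0$ be a finite $(\gamma/t_0)$-dense subset of the unit ball of $\cC$. Set $l=1$.
\State Put $\mathcal S_l=\{b\in\cN_{l-1}:t_i|b^\top e_i|\le1\text{ for }1\le i<l\}$. For $t=1,2,4,\ldots,t_{l-1}$, let $\cN_l(t)$ be a maximal $\gamma$-separated subset of $\mathcal S_l$ for the norm $\rho_{l,t}$.
\State Draw new training sets $\eta_{l,1},\ldots,\eta_{l,L_1}$. The \textit{candidates at scale} $t<t_{l-1}$ are the functions $w_b(\cdot\,;\eta_{l,a})$, with $b\in\cN_l(t)$ and $a\le L_1$, clipped to $[-B/t,B/t]$.
\State Compute $\hat v$ and $\hat q$ for all candidates from $L_2n$ new observations per sample. Accept a candidate $g$ at scale $t$ if
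\[
\hat q(g)\le2B,\qquad\res_l(\hat v(g))\ge t/2,\qquad\res_i(\hat v(g))\le2t_i\ \text{ for }1\le i<l.
\]
\State If no candidate is accepted, set $t_l=1$, $\cN_l=\cN_l(1)$, $l^*=l$, and go to line 8.
\State Otherwise let $t$ be the largest scale with an accepted candidate, and call this candidate $g_l$. Set $t_l=2t$ and $\cN_l=\cN_l(t_l)$.
\State Estimate $v(g_l)$ again from $L_2n$ new observations per sample, and call the estimate $u_l$. Let $e_l$ be the normalized component of $u_l$ orthogonal to $e_1,\ldots,e_{l-1}$; if this component is zero, return $\hat K=0$. Increase $l$ by one and go to line 2.
\State Return $\hat K(x,y)=25^{2k}\,n\sum_{l<l^*}g_l(x)g_l(y)$.
\end{algorithmic}
\end{algorithm}

There are at most $k$ rounds, because $\res_k$ vanishes on $\cC$.

\subsection{Exact calibration}

Now let $K(x,y)=f(x)^\top f(y)$ be a fixed kernel with $f:\cX\to\R^{k-1}$. Let $V$ be the $k\times(k-1)$ matrix with rows $\sqrt n\int f^\top d(F_i-\bar F)$, so that $VV^\top=nD_K$. A determinant of independent sample means is an unbiased estimate of a determinant of population means. To turn it into a rejection probability we must bound it on the scale of its typical value, and ordinary truncation would introduce bias. Algorithm~\ref{alg:exact} stops the sums instead. By Wald's identity, stopping multiplies each mean vector by a scalar, and this preserves linear dependence.

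\begin{algorithm}[htbp]
\caption{Test of $H_r$ for a given kernel, given $\xi\in(0,1)$ and an integer $L$.}\label{alg:exact}
\begin{algorithmic}[1]
\State Compute the empirical version $\hat V$ of $V$ from $Ln$ observations per sample. If its $(r+1)$-th singular value is below $1/2$, reject with probability $\alpha$ and stop.
\State Let $a_1,\ldots,a_{r+1}\in\cC$ be the leading left singular vectors of $\hat V$. Let the columns of $W$ be the corresponding right singular vectors, each divided by its singular value.
\State For each $l\le r+1$, run a random walk in $\R^{r+1}$ from the origin with steps
\[
Y=\frac1{L\sqrt n}\,W^\top\sum_{j=1}^ka_{lj}f(X_j),
\]
using a new observation $X_j\sim F_j$ for every $j$ at every step. Stop when the norm first exceeds $1+\xi$, or after $Ln$ steps. Call the final position $S_l$.
\State Put $Z=(1+2\xi)^{-(r+1)}\det(S_1,\ldots,S_{r+1})$, and draw a random sign with mean $Z$.
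\State Perform lines 3--4 independently $J$ times, where $J$ is the least integer with $2^{1-J}\le\alpha$. Reject if all signs agree. Otherwise reject with probability $(\alpha-2^{1-J})/(1-2^{1-J})$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:wald}
Given $k$, $\alpha,\beta\in(0,1)$ and $C_0$, one can choose $\xi$ and $L$ so that the following holds for all $n$ and all $f$ with $\sup|f|^2\le C_0n$. The rejection probability of Algorithm~\ref{alg:exact} equals $\alpha$ under $H_r$ and is at least $\alpha$ for every $\bF$. It is at least $1-\beta$ if $\sum_i\int|f|^2dF_i\le C_0$ and $n\lambda_{r+1}(D_K)\ge1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:wald}.
\end{proof}

A kernel of finite rank can miss some alternatives. To make the unbiasedness strict, we give a small weight to the following test.

\begin{lemma}
\label{lem:strict}
Let $X_i,X_i'$ be two observations from the $i$-th sample, and let $K(x,y)=\exp(-|x-y|^2/2)$. Then
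\begin{equation*}
\phi_0=\alpha+\frac{\min(\alpha,1-\alpha)}{k^k}\sum_{I\subseteq\{1,\ldots,k\},\ |I|=r+2}\det\big(K(X_i,X_j')\big)_{i,j\in I}
\end{equation*}
is an exactly unbiased test of $H_r$ at level $\alpha$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:wald}.
\end{proof}

\section{Discussion and Conclusions}
\label{sec:discussion}

We have shown that, for fixed $k$ and on convex models, a two-sample test supplies what is needed for inference on the linear structure of $k$ distributions. With a learned kernel, the matrix distance attains the two-sample rate for all contrasts at once and for every rank hypothesis, whatever seminorm defines the alternatives. The tests of rank can be made exactly unbiased at the cost of a constant factor in the sample size. Any solution of the tuning problem for two samples carries over, as Corollary~\ref{cor:rates}(iii) illustrates.

These results describe what is statistically possible, and the algorithms are not proposed for direct use. Our constants grow at least exponentially with $k$, the tests are randomized, and an exact evaluation of $w_b$ averages $\psi$ over many subsamples. Samples of comparable sizes are covered by discarding observations. We do not treat strongly unbalanced designs, growing $k$, or sharp constants. Finally, $H_r$ is implied by a mixture representation with $r+1$ components, but for $r\ge2$ it can be strictly weaker. A rejection rules out such a representation, whereas the tests do not examine the non-negativity constraints that it also imposes.

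\begin{appendices}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:witness}}
\label{app:witness}

We use the notation and the two results recalled in Appendix~\ref{app:poisson}. Let $\nu$ and $\nu_u$ be the intensities of $\eta$ and $\eta_u$. Let $p_{ij}(u)$ be the probability that a point labelled $j$ receives the label $i\in\{1,2\}$. Then $\sum_ip_{ij}(u)\le p:=3/(kL_0)\le1/2$.

For a bounded functional $\Phi$, put $T_u\Phi(\eta)=\E[\Phi(\eta_u)\mid\eta]$. Since points are relabelled independently,
\begin{equation*}
\nabla_{(j,x)}T_u\Phi=\sum_ip_{ij}(u)\,T_u\nabla_{(i,x)}\Phi.
\end{equation*}
By the Cauchy--Schwarz inequality, for any bounded $\zeta$,
\begin{equation*}
\int\Big\{\sum_ip_{ij}(u)\zeta(i,x)\Big\}^2d\nu(j,x)\le p\int\zeta^2\,d\nu_u.
\end{equation*}
Applying this in each of $l$ variables gives
\begin{equation}
\label{eq:contract}
c_l(T_u\Phi)\le p^l\,c_l(\Phi),
\end{equation}
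where the left side refers to $\eta$ and the right side to $\eta_u$. As $0\le\Psi\le1$, we have $\sum_{l\ge1}c_l(\Psi)\le1/4$. Hence $\operatorname{Var}(T_u\Psi)\le p/4$. From (\ref{eq:contract}) and (\ref{eq:fock}) we also obtain
\begin{align*}
\int\E(T_u\nabla_y\Psi)^2\,d\nu_u(y)&\le\sum_{l\ge0}(l+1)p^l\,c_{l+1}(\Psi)\le\frac14,\\
\iint\E(\nabla_zT_u\nabla_y\Psi)^2\,d\nu(z)\,d\nu_u(y)&\le\sum_{l\ge1}l(l+1)p^l\,c_{l+1}(\Psi)\le\frac12.
\end{align*}
Let $\bar w=(\Delta/2)w_b=\int_0^1T_u\nabla_{(1,\cdot)}\Psi\,du$. The part of $\nu_u$ with label 1 is $nP_{ub}\ge(n/2k)\sum_jF_j$. Jensen's inequality therefore yields
\begin{equation}
\label{eq:qbounds}
\E q(\bar w)\le k/2,\qquad\E\int q(\nabla_z\bar w)\,d\nu(z)\le k.
\end{equation}
In particular $\E q(w_b)\le B/4$, so $q(w_b)\le B$ with probability at least $3/4$.

For fixed $\eta$, the quantity $T_u\Psi(\eta)$ is affine in the relabelling probabilities of each point. Differentiating in $u$, as in the Margulis--Russo formula, and integrating over $[0,1]$ gives
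\begin{equation*}
T_1\Psi(\eta)-T_0\Psi(\eta)=\sum_{z\in\eta}h(z;\eta-\delta_z),\qquad h((j,x);\eta)=\frac{b_j}{2kL_0}\,\bar w(x;\eta).
\end{equation*}
On the other hand,
\begin{equation*}
U:=\int h(z;\eta)\,d\nu(z)=\frac{b^\top v(\bar w)}{2k}.
\end{equation*}
By (\ref{eq:skorohod}), (\ref{eq:qbounds}) and $|b_j|\le1$,
\begin{equation*}
\E(T_1\Psi-T_0\Psi-U)^2\le\frac{k/2+k}{4k^2L_0}=\frac p8.
\end{equation*}
A Poisson variable with integer mean $n$ is at least $n$ with probability at least $1/2$. Therefore
\begin{equation*}
\vartheta:=\E(T_1\Psi-T_0\Psi)=\Prob\{\mathrm{Poisson}(n)\ge n\}^2\{\pi(P_b,\bar F)-\pi(\bar F,\bar F)\}\ge\Delta/4.
\end{equation*}
The triangle inequality in $L_2$ gives $\E(U-\vartheta)^2\le p(1+8^{-1/2})^2\le3/L_0$. By Chebyshev's inequality, $U\ge\Delta/8$ with probability at least $3/4$. On that event $b^\top v(w_b)=4kU/\Delta\ge1$. \qed

\subsection{Proof of Theorem \ref{thm:kernel}}
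\label{app:kernel}

We analyze Algorithm~\ref{alg:kernel} with an unlimited supply of observations and impose the budget at the end. Put $\rho_0(b)=t_0|b|$, $\rho_l=\rho_{l,t_l}$ and $\rho=\rho_{l^*}$. Since the $t_l$ do not increase, $\rho_0\ge\rho_1\ge\cdots$. We will repeatedly use $|v^\top e_i|\le\res_i(v)$. The plan is to bound $\rho$ by the learned matrix distance, and $\|b^\top\bF\|$ by $\rho(b)$.

\medskip\noindent\textit{Step 1: accuracy of the estimates.}
The set $\mathcal S_l$ lies in the $\rho_{l,t}$-ball of radius $t$. A comparison of volumes shows that $\cN_l(t)$ has at most $(1+2t/\gamma)^k$ elements. Let $\mathcal A$ be the event that, in every round, every candidate $g$ at every scale $t$ satisfies
\begin{align}
q(g)\le B\ &\Longrightarrow\ \hat q(g)\le2B,\label{eq:A1}\\
\hat q(g)\le2B\ &\Longrightarrow\ q(g)\le4B\ \text{ and }\ |\hat v(g)-v(g)|\le t/8,\label{eq:A2}
\end{align}
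and that $|u_l-v(g_l)|\le25^{-k}$ for every selected $g_l$.

Condition on everything that precedes line 4 in a given round. The estimate $\hat q(g)$ is a sum of independent terms in $[0,B^2/(L_2t^2)]$. By Chernoff's bounds, (\ref{eq:A1}) fails with probability at most $\exp\{-L_2t^2/(3B)\}$. The same bound applies to the event $\hat q(g)\le2B$ when $q(g)>4B$. Suppose next that $q(g)\le4B$. Before the projection $\Pi$, each coordinate of $\hat v(g)-v(g)$ is a centered sum with variance at most $4B/L_2$ and terms bounded by $2B/(L_2t)$. Bernstein's inequality gives
\begin{equation*}
\Prob\{|\hat v(g)-v(g)|>t/8\}\le2k\exp\{-cL_2t^2/(kB)\}
\end{equation*}
for an absolute constant $c\in(0,1/3)$. Using Chebyshev's inequality for $u_l$, we conclude that
\begin{equation}
\label{eq:PA}
\Prob(\mathcal A^c)\le kL_1(2k+1)\sum_{t=1,2,4,\ldots}(1+2t/\gamma)^ke^{-cL_2t^2/(kB)}+\frac{4kB\,25^{2k}}{L_2}.
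\end{equation}
The right side does not depend on $n$ or $\bF$, and it tends to zero as $L_2\to\infty$.

\medskip\noindent\textit{Step 2: the learned matrix distance dominates $\rho$.}
Work on $\mathcal A$, and let $g_l$ be selected at scale $t=t_l/2$. Then $q(g_l)\le4B$ and $|u_l-\hat v(g_l)|\le t/4$. Hence
\begin{equation}
\label{eq:pivot}
u_l^\top e_l=\res_l(u_l)\ge t_l/8,\qquad|u_l^\top e_i|\le3t_i\quad(1\le i<l).
\end{equation}
In particular, the algorithm does not stop in line 7.

Fix $b\in\cC$ and put $x_l=t_l|b^\top e_l|$ and $y=\max_{l<l^*}|b^\top u_l|$, an empty maximum being zero. Expanding $u_l$ in $e_1,\ldots,e_l$ and using (\ref{eq:pivot}) gives $x_l\le8(y+3\sum_{i<l}x_i)$. By induction, $y+3\sum_{i\le l}x_i\le25^ly$, so $x_l\le25^ky$. Moreover $y\le25^{-k}|b|+\max_l|b^\top v(g_l)|$. Since $t_{l^*}=1$, it follows that
\begin{equation}
\label{eq:rho}
\rho(b)\le|b|+25^k\max_{l<l^*}|b^\top v(g_l)|\le|b|+\big(n\,b^\top D_{\hat K}\,b\big)^{1/2}.
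\end{equation}

\medskip\noindent\textit{Step 3: a further training set finds no stronger direction.}
Let $\eta^*$ be a training set independent of everything used by the algorithm. It serves only in the proof. Given the history before round $l$ and a training set $\eta$, let $\tau_l(\eta)$ be the largest $t\in\{1,2,4,\ldots,t_{l-1}/2\}$ for which some $w=w_b(\cdot\,;\eta)$ with $b\in\cN_l(t)$ satisfies
\begin{equation}
\label{eq:strong}
q(w)\le B,\qquad\res_l(v(w))>t,\qquad\res_i(v(w))\le t_i\quad(1\le i<l).
\end{equation}
Put $\tau_l(\eta)=0$ if there is no such $t$.

Suppose that $w$ satisfies (\ref{eq:strong}) and comes from one of the $\eta_{l,a}$. Let $g$ be its clipped version at scale $t$. The inequality $(|w|-B/t)_+\le tw^2/(4B)$ gives $|v(g)-v(w)|\le t/4$, and clearly $q(g)\le B$. On $\mathcal A$ we then have $\hat q(g)\le2B$ and $|\hat v(g)-v(w)|\le3t/8$, so $g$ is accepted. Consequently,
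\begin{equation*}
\max_{a\le L_1}\tau_l(\eta_{l,a})<t_l\qquad\text{on }\mathcal A,\text{ for every }l\le l^*.
\end{equation*}

Given the history before round $l$, the variables $\tau_l(\eta^*),\tau_l(\eta_{l,1}),\ldots,\tau_l(\eta_{l,L_1})$ are i.i.d. The first exceeds all the others with probability at most $1/(L_1+1)$. Let $\mathcal B$ be the event that this happens in no round. Then
\begin{equation}
\label{eq:PB}
\Prob(\mathcal B^c)\le k/(L_1+1),
\end{equation}
and on $\mathcal A\cap\mathcal B$ we have $\tau_l(\eta^*)<t_l$ for all $l\le l^*$.

Work on $\mathcal A\cap\mathcal B$. Let $b\in\cN_{l^*}$, and suppose that $w=w_b(\cdot\,;\eta^*)$ has $q(w)\le B$. We show by induction that $\res_l(v(w))\le t_l$ for $1\le l\le l^*$. If $t_l=t_{l-1}$, this follows from $\res_l\le\res_{l-1}$ when $l>1$, and from $|v(w)|\le\sqrt{nq(w)}\le t_0$ when $l=1$. If $t_l<t_{l-1}$, note that $b\in\cN_l=\cN_l(t_l)$. A violation would then give $\tau_l(\eta^*)\ge t_l$, which is excluded.

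Now decompose $v(w)$ along $e_1,\ldots,e_{l^*-1}$ and their orthogonal complement. We obtain
\begin{equation}
\label{eq:box}
|b^\top v(w)|\le\sum_{1\le i<l^*}t_i|b^\top e_i|+|b|\le k\rho(b).
\end{equation}

\medskip\noindent\textit{Step 4: $\rho$ dominates the seminorm.}
Under the assumptions of (ii), define the seminorm $N(b)=\|b^\top\bF\|/(2k\eps)$ on $\cC$. If $|b|\le1$, then $P_b$ and $\bar F$ belong to $\cM$ by convexity. If moreover $N(b)\ge1$, then $\|P_b-\bar F\|\ge\eps$ and Lemma~\ref{lem:witness} applies.

Let $\mathcal E\subseteq\mathcal A$ be the event that $\mathcal A$ holds and some $b^*\in\cN_{l^*}$ has $\rho(b^*)<1/k$ and $N(b^*)\ge1$. Both $\mathcal E$ and the first such $b^*$ are independent of $\eta^*$. Given the data, on $\mathcal E$, the function $w=w_{b^*}(\cdot\,;\eta^*)$ satisfies $q(w)\le B$ and $b^{*\top}v(w)\ge1$ with probability at least $1/2$. By (\ref{eq:box}), this is impossible on $\mathcal B$. From (\ref{eq:PB}),
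\begin{equation}
\label{eq:PE}
\Prob(\mathcal E)\le2k/(L_1+1).
\end{equation}

Work on $\mathcal A\setminus\mathcal E$, and let $b\in\cC$ satisfy $\rho(b)\le1/(2k)$. We construct $b^{(l)}\in\cN_l$ with $\rho_l(b-b^{(l)})\le(l+1)\gamma$ for $0\le l\le l^*$. For $l=0$ we use the density of $\cN_0$. Given $b^{(l-1)}$, for $1\le i<l$ we have
\begin{equation*}
t_i|e_i^\top b^{(l-1)}|\le\rho(b)+\rho_{l-1}(b-b^{(l-1)})\le1.
\end{equation*}
Thus $b^{(l-1)}\in\mathcal S_l$, and by maximality some $b^{(l)}\in\cN_l$ has $\rho_l(b^{(l)}-b^{(l-1)})\le\gamma$. As $\rho_l\le\rho_{l-1}$, the induction is complete.

The last point $b^*=b^{(l^*)}$ satisfies $\rho(b-b^*)\le(k+1)\gamma\le1/(4k)$. Hence $\rho(b^*)<1/k$, and so $N(b^*)<1$. Let $\bar N<\infty$ be the supremum of $N$ over $\{\rho\le1/(2k)\}$. We have shown that
\begin{equation*}
N(b)\le N(b^*)+N(b-b^*)\le1+\bar N/2
\end{equation*}
on this set, so $\bar N\le2$. By homogeneity, $\|b^\top\bF\|\le8k^2\eps\rho(b)$ for all $b\in\cC$. Together with (\ref{eq:rho}), this is (\ref{eq:main}).

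\medskip\noindent\textit{Step 5: the constants.}
Choose $L_1$ so that the bound (\ref{eq:PE}) is at most $\beta/3$, and then $L_2$ so that the bound (\ref{eq:PA}) is at most $\beta/3$. The estimates use at most $2kL_2n$ observations per sample. The training sets use a random number with mean at most $kL_1L_0n$. Reserve $\lceil3k^2L_1L_0/\beta\rceil n$ observations per sample for them, and return $\hat K=0$ if a reserve is exceeded. By Markov's inequality this has probability at most $\beta/3$, and (ii) follows.

The kernel is a sum of at most $k-1$ products, and $\hat K(x,x)\le25^{2k}kB^2n$ always. On $\mathcal A$,
\begin{equation*}
\sum_i\int\hat K(x,x)\,dF_i(x)\le25^{2k}\sum_{l<l^*}q(g_l)\le4kB\,25^{2k}.
\end{equation*}
Step 1 made no assumption on $\bF$, so this proves (i). \qed

\subsection{Proofs of Lemmas \ref{lem:wald} and \ref{lem:strict}}
\label{app:wald}

\textit{Lemma \ref{lem:wald}.}
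Assign to each of the $J(r+1)$ walks its own block of $Ln$ observations per sample. Condition on $\hat V$ and suppose that the algorithm passes line 1; otherwise it rejects with probability exactly $\alpha$. Then $\|W\|_{\rm op}\le2$, and $W^\top\hat V^\top a_l$ is the $l$-th coordinate vector $\iota_l$ of $\R^{r+1}$.

Every step satisfies $|Y|\le2\sqrt{kC_0}/L$, and we take $L$ so large that this is at most $\xi$. Then $|S_l|\le1+2\xi$ for all data, and Hadamard's inequality gives $|Z|\le1$. Line 4 is therefore well defined.

Because $a_l$ is a contrast, the steps of the $l$-th walk have mean $(Ln)^{-1}W^\top V^\top a_l$. If $\sigma_l\le Ln$ is its stopping time, Wald's identity gives $\E S_l=(Ln)^{-1}\E\sigma_l\,W^\top V^\top a_l$. The walks are independent and the determinant is multilinear, so
\begin{equation*}
\mu:=\E Z=\Big\{\prod_{l=1}^{r+1}\frac{\E\sigma_l}{Ln(1+2\xi)}\Big\}\det\big(W^\top V^\top a_1,\ldots,W^\top V^\top a_{r+1}\big).
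\end{equation*}
Under $H_r$ the rank of $V$ is at most $r$, and thus $\mu=0$. The $J$ signs agree with probability
\begin{equation*}
2^{-J}\{(1+\mu)^J+(1-\mu)^J\}\ge2^{1-J},
\end{equation*}
with equality when $\mu=0$. This proves the first two assertions.

Under the assumptions of the last assertion, the $(r+1)$-th singular value of $V$ is at least 1 and $\E\|\hat V-V\|_{\rm op}^2\le C_0/L$. Outside an event of probability at most $16C_0/(L\xi^2)$, we have $\|\hat V-V\|_{\rm op}\le\xi/4$. Line 1 is then passed, and $|W^\top V^\top a_l-\iota_l|\le\xi/2$.

The $Ln$ steps of a walk have total variance at most $4C_0/L$. By Kolmogorov's maximal inequality, the unstopped walk stays within $\xi/2$ of its mean at all times, except with probability at most $16C_0/(L\xi^2)$. In that case it is not stopped early, and $|S_l-\iota_l|\le\xi$. If this holds for all walks, each of the $J$ values of $Z$ is at least a number $z(\xi)$ that tends to 1 as $\xi\to0$. Choose $\xi$ so that $\{(1+z(\xi))/2\}^J\ge1-\beta/2$. Then enlarge $L$ so that $16C_0(1+Jk)/(L\xi^2)\le\beta/2$. \qed

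\medskip\noindent\textit{Lemma \ref{lem:strict}.}
The sum expands into at most $k^k$ products of absolute value at most 1, so $0\le\phi_0\le1$. Each observation occurs at most once in each product. The determinant indexed by $I$ therefore has expectation $\det(\Gamma_{ij})_{i,j\in I}$, where $\Gamma_{ij}=\iint K\,dF_i\,dF_j$. This Gram determinant is non-negative, and it is positive exactly when the $F_i$, $i\in I$, are linearly independent. For probability measures, linear and affine independence coincide. Hence some such $I$ exists if and only if $H_r$ fails. \qed

\subsection{Proofs of Theorem \ref{thm:exact} and Corollary \ref{cor:scheffe}}
\label{app:exact}

\textit{Theorem \ref{thm:exact}.}
Apply Theorem~\ref{thm:kernel} with $\beta/4$ in place of $\beta$, and call its constant $C_0$. On new observations, apply Lemma~\ref{lem:wald} to $\hat K$, again with $\beta/4$. Let $\phi_1$ be the resulting test, with the auxiliary randomization integrated out, and put
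\begin{equation*}
\phi=(1-\beta/4)\phi_1+(\beta/4)\phi_0.
\end{equation*}
The bound $\hat K(x,x)\le C_0n$ holds for all data. Conditioning on $\hat K$ shows that $\E_{\bF}\phi_1\ge\alpha$ for every $\bF$, with equality under $H_r$. Lemma~\ref{lem:strict} now gives (i).

For (ii), both conclusions of Theorem~\ref{thm:kernel} hold with probability at least $1-\beta/2$. Take an orthonormal eigenbasis of $D_{\hat K}$ in $\cC$, and let $Q$ project onto the $k-1-r$ eigenvectors with the smallest eigenvalues. Each row $b$ of $Q$ is a contrast with $|b|\le1$ and $b^\top D_{\hat K}b\le\lambda_{r+1}(D_{\hat K})$. By (\ref{eq:width}) and (\ref{eq:main}),
\begin{equation*}
16k^2\eps\le\omega_r(\bF)\le8k^2\eps\big\{1+(n\lambda_{r+1}(D_{\hat K}))^{1/2}\big\}.
\end{equation*}
Thus $n\lambda_{r+1}(D_{\hat K})\ge1$. Lemma~\ref{lem:wald} gives $\E_{\bF}\phi_1\ge1-3\beta/4$, and so $\E_{\bF}\phi\ge1-\beta$. \qed

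\medskip\noindent\textit{Corollary \ref{cor:scheffe}.}
Apply Theorem~\ref{thm:kernel} with $\beta/3$, and call its constant $C_0$. Form $V$ for the kernel $\hat K$, and estimate it from $Ln$ new observations per sample, where $L\ge12C_0/\beta$. On the event in part (i) of that theorem, $\|\hat V-V\|_{\rm op}\le1/2$ with conditional probability at least $1-\beta/3$. Put
\begin{equation*}
\hat{\mathcal R}=\{b\in\cC:|\hat V^\top b|\le|b|/2\}.
\end{equation*}
When $\|\hat V-V\|_{\rm op}\le1/2$, this set contains every contrast with $b^\top\bF=0$, and each of its elements satisfies $(n\,b^\top D_{\hat K}b)^{1/2}=|V^\top b|\le|b|$. It remains to apply (\ref{eq:main}). \qed

\subsection{Proofs of Theorem \ref{thm:minimax} and Corollary \ref{cor:rates}}
\label{app:minimax}

\textit{Theorem \ref{thm:minimax}.}
The first inequality is Theorem~\ref{thm:exact} with $\Delta=1-\alpha-\beta$. For the second we need a lower bound on the width. Let $y_0,\ldots,y_r$ be differences of components of $\bF$. Then
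\begin{equation}
\label{eq:lower}
\Big\|\sum_lc_ly_l\Big\|\ge\mu\sum_l|c_l|\ \text{ for all }c\in\R^{r+1}\qquad\Longrightarrow\qquad\omega_r(\bF)\ge\mu/2.
\end{equation}
Indeed, otherwise each $y_l$ is at distance less than $\mu$ from an element of one linear space of dimension at most $r$. These $r+1$ elements satisfy a nontrivial linear relation, and its coefficients contradict the left side of (\ref{eq:lower}).

Let $P,P'\in\cM$ and $y_0=P'-P$, with $\|y_0\|>0$. For $l=1,\ldots,r$, choose $y_l=G_{i_l}-P$ so as to maximize the distance $h_l$ from $E_l=\operatorname{span}(y_0,\ldots,y_{l-1})$. The affine space $P+E_l$ has dimension at most $r$, so $h_l\ge\kappa$. By maximality, each $y_j$ with $j>l$ is within distance $h_l$ of $E_l$. For $y=\sum_{l=0}^rc_ly_l$, it follows that
\begin{equation*}
\|y\|\ge h_l\Big(|c_l|-\sum_{j>l}|c_j|\Big),\qquad1\le l\le r.
\end{equation*}
Backward induction gives $\sum_{l\ge1}|c_l|\le(2^r-1)\|y\|/\kappa$. Since $\|y_l\|\le\Lambda$ and $\kappa\le\Lambda$, we then get $|c_0|\,\|y_0\|\le2^r\Lambda\|y\|/\kappa$. Altogether,
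\begin{equation*}
\sum_{l=0}^r|c_l|\le\frac{2^{r+1}\Lambda}{\kappa\|y_0\|}\,\|y\|.
\end{equation*}
By (\ref{eq:lower}), the $k$-tuple $(P,P',G_{i_1},\ldots,G_{i_r},P,\ldots,P)$ has width at least $\kappa\|P-P'\|/(2^{r+2}\Lambda)$.

Now take a test of $H_r$ that has level $\alpha$ on $\cM^k$ and power $1-\beta$ at separation $\eps$. A number of independent repetitions depending only on $k,\alpha,\beta$ reduces both error probabilities to $2^{-k}\min(\alpha,\beta)$. Given samples from $P$ and $P'$, apply the repeated test to the above $k$-tuple for every $r$-subset $\{i_1,\ldots,i_r\}$, simulating the samples from the known $G_i$. Reject if any of these tests rejects.

If $P=P'$, all the $k$-tuples satisfy $H_r$, and the level is at most $\alpha$. If $\|P-P'\|\ge2^{r+2}\Lambda\eps/\kappa$, one of them has width at least $\eps$, and the power is at least $1-\beta$. \qed

\medskip\noindent\textit{Corollary \ref{cor:rates}.}
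By repetition, the choice of error probabilities with $\alpha+\beta<1$ affects two-sample sample sizes only through constant factors.

For (i), \cite{Chan2014} proved that the displayed quantity is the order of the sample size needed for the two-sample problem at $\ell_1$ separation $\eps$. The model has $\Lambda=2$. If $\bG$ contains $r+2$ distinct point masses, then $\kappa\ge1/2$ by (\ref{eq:lower}). Theorem~\ref{thm:minimax} therefore applies with constants that do not depend on $m$.

For (ii), the two-sample rate is $\eps_{\rm two}(n)\asymp n^{-2s/(4s+d)}$ \citep{Ingster1987,Li2024,Schrab2023}. The model is convex and bounded in $L_2$, and it contains $r+2$ linearly independent densities. Hence Theorem~\ref{thm:minimax} applies.

For (iii), the aggregated kernel test of \cite{Schrab2023} does not depend on $s$, $R$ or $M$. With both error probabilities set to $1/4$, its separation is $O\{(\log\log n/n)^{2s/(4s+d)}\}$ in each of these models. Take it as $\psi$ in Theorem~\ref{thm:exact}, with $\Delta=1/2$. \qed

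\subsection{Two results on Poisson processes}
\label{app:poisson}

Let $\eta$ be a Poisson process with finite intensity $\nu$, and let $\Phi$ be a bounded measurable functional. Put $\nabla_z\Phi(\eta)=\Phi(\eta+\delta_z)-\Phi(\eta)$, $c_0(\Phi)=(\E\Phi)^2$ and
\begin{equation*}
c_l(\Phi)=\frac1{l!}\int\big(\E\nabla_{z_1}\cdots\nabla_{z_l}\Phi\big)^2\,d\nu(z_1)\cdots d\nu(z_l),\qquad l\ge1.
\end{equation*}
Then
\begin{equation}
\label{eq:fock}
\E\Phi^2=\sum_{l\ge0}c_l(\Phi),\qquad\int c_l(\nabla_z\Phi)\,d\nu(z)=(l+1)\,c_{l+1}(\Phi).
\end{equation}
The first identity is the Fock space representation of \cite{LastPenrose2011}, and the second is immediate from the definition. For bounded measurable $h$, the isometry for the Kabanov--Skorohod integral \citep{Last2016} gives
\begin{multline}
\label{eq:skorohod}
\E\Big\{\sum_{z\in\eta}h(z;\eta-\delta_z)-\int h(z;\eta)\,d\nu(z)\Big\}^2\\
\le\E\int h(z;\eta)^2\,d\nu(z)+\E\iint\{\nabla_{z'}h(z;\eta)\}^2\,d\nu(z')\,d\nu(z).
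\end{multline}

\end{appendices}

\end{document}
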